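# Accelerated Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether temporal-difference (TD) learning with $d$ linear features can be accelerated as gradient descent can. We give an algorithm that uses one transition and $O(d)$ operations per step and has error $O\big(\frac{\tilde\kappa}{(1-\gamma)^2T^2}+\frac{\tilde\kappa\sigma^2}{(1-\gamma)^2T}\big)$ after $T$ steps, however ill-conditioned the features are. Here $\gamma$ is the discount factor, $\tilde\kappa$ the leverage of the features and $\sigma^2$ the noise level. The algorithm couples momentum with a slowly moving bootstrap target. For exact updates, we prove that its dependence on $T$ and $\gamma$ is optimal. We also show that the target is necessary: without it, the best exponent of $1/T$ is exactly $2-\frac2\pi\arcsin\gamma$.

## 1 Introduction

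TD learning (Sutton, 1988) is the standard way to estimate a value function from a stream of transitions. With linear features it needs only $O(d)$ time and memory per step, whereas least-squares TD (LSTD; Bradtke and Barto, 1996) needs $O(d^2)$.

The price is a sensitivity to correlated features. Let $\mu$ be the smallest eigenvalue of their covariance. To our knowledge, all existing guarantees for linear-cost methods need a number of samples at least proportional to $1/\mu$ to forget the starting point. Those that avoid $\mu$ forget it no faster than $1/T$.

When $\gamma=0$ the problem is least-squares regression, and momentum improves these quantities to $1/\sqrt\mu$ and $1/T^2$. When $\gamma>0$ the expected TD update is in general not a gradient, and those analyses do not apply. Momentum variants of TD have been proposed (Devraj et al., 2019; Deb and Bhatnagar, 2022), but without accelerated rates of this kind. It has remained open whether such rates are possible.

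We show that they are, provided that the bootstrap label is computed from a second, averaged parameter vector, known in deep reinforcement learning as a target network. We also show that momentum alone cannot deliver them.

**Contributions.**

- In Section 2, we introduce AcTD, a single-loop algorithm that stores three vectors.
- In Section 3, we prove that its bias decays as $1/((1-\gamma)T)^2$ while its variance keeps the optimal order. With restarts, the burn-in is proportional to $1/((1-\gamma)\sqrt\mu)$. Nonlinear labels, as in optimal stopping, are covered.
- In Section 4, we obtain the exact asymptotic variance of LSTD after this shorter burn-in.
- In Section 5, we prove a matching lower bound for first-order methods with exact updates. We also determine the optimal exponent for methods without a target.

### 1.1 Related Work

**Finite-time analysis of TD.** Convergence with linear features was established by Tsitsiklis and Van Roy (1997), and explicit rates by Bhandari et al. (2018). Averaged TD now has sharp variance bounds (G. Li et al., 2024; Mou et al., 2024; Samsonov et al., 2024) and simultaneous robust and fast rates (Lee and Orabona, 2026). The closest works are Kotsalis et al. (2022) and T. Li et al. (2023). They use operator extrapolation to improve the dependence on $1/(1-\gamma)$, and the latter attains the instance-optimal variance up to constants. Their dependence on $1/\mu$ remains at least linear. Pan et al. (2017) address conditioning by storing a low-rank preconditioner.

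**Accelerated least squares.** Jain et al. (2018) accelerated single-pass strongly convex regression. They introduced the statistical condition number and a potential involving the inverse covariance. Varre and Flammarion (2022) obtained a $1/T^2$ bias without strong convexity. We use their step-size rule, which makes the momentum step smaller than the gradient step by the statistical condition number. Both works concern $\gamma=0$.

**Target networks.** Averaged targets (Lillicrap et al., 2016) have mostly been analyzed for convergence and stability (Lee and He, 2019; Zhang et al., 2021). Pulling the online parameters toward the target appears in Lee and He (2019) and Asadi et al. (2022). We know of no earlier proof that a target improves the exponent of the rate.

**Polynomial methods.** Our lower bounds use the reduction to polynomial approximation of Nemirovsky (1992), which Azizian et al. (2020) applied to complex spectra. The two estimates we need are versions of classical results of Lorentz (1977) and Szegő (1925), and we prove both. Corners in the complex plane also govern the accelerated methods of Yarotsky (2025) for symmetric problems.

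## 2 Setup: TD learning with momentum and a target

We observe i.i.d. transitions $(s,r,s')$ of a stationary Markov reward process, with $\mathbb E r^2<\infty$ and discount $\gamma\in[0,1)$. Write $\phi=\phi(s)$ and $\phi'=\phi(s')$ for the features in $\mathbb R^d$. The bootstrap label of a parameter $w$ is
$$Y(w)=r+\gamma\langle\phi',w\rangle.\tag{1}$$
We seek the TD fixed point $\theta_*$, defined by $\mathbb E[\phi\,\varepsilon]=0$, where $\varepsilon=Y(\theta_*)-\langle\phi,\theta_*\rangle$. The true value function need not be linear in the features. We define the noise level and the effective horizon as
$$\sigma^2=\mathbb E\varepsilon^2,\qquad H=\frac1{1-\gamma^2}\in\Big[\frac1{2(1-\gamma)},\frac1{1-\gamma}\Big].$$

**Covariance.** Let $\Sigma=\mathbb E\phi\phi^\top$ be invertible, with extreme eigenvalues $\mu\le L$. We measure the error by $\|\theta-\theta_*\|_\Sigma^2=\mathbb E\langle\phi,\theta-\theta_*\rangle^2$.

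**Assumption 1 (Bounded Features).** Almost surely, $\|\phi\|^2\le R^2$ and $\|\phi\|^2_{\Sigma^{-1}}\le\tilde\kappa$.

**Assumption 2 (Contraction).** For all $w,w'$, we have $\mathbb E(Y(w)-Y(w'))^2\le\gamma^2\|w-w'\|_\Sigma^2$.

**Discussion of assumptions.** Let $\kappa=R^2/\mu$. The best constant $\tilde\kappa$ lies between $d$ and $\kappa$. It is unchanged by invertible linear maps of the features, so it can be of order $d$ while $\kappa$ is arbitrarily large.

Assumption 2 always holds for (1), by stationarity. It makes $w\mapsto\Sigma^{-1}\mathbb E[\phi Y(w)]$ a contraction, so $\theta_*$ exists and is unique. Section 3 applies to any square-integrable label satisfying it. One example is optimal stopping with payoff $G$, where $Y(w)=r+\gamma\max\{G(s'),\langle\phi',w\rangle\}$ (Tsitsiklis and Van Roy, 1999). Sections 4 and 5 concern (1), for which we write
$$C=\mathbb E\phi\phi'^\top,\qquad A=\Sigma-\gamma C,\qquad b=\mathbb E[r\phi]=A\theta_*.$$

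**Oracles.** The *sampled oracle* uses a fresh transition and returns
$$g(x,w)=\phi\,\big(\langle\phi,x\rangle-Y(w)\big).$$
The *exact oracle* returns its expectation. Ordinary TD only queries pairs with $x=w$.

**The algorithm.** AcTD keeps an online vector $x_t$, a target $w_t$ and a momentum $h_t$. It starts from $x_0=w_0=\theta_0$ and $h_0=0$. With $g_t=g(x_t,w_t)$ and $\tau_t=(4+\frac t{16H})^{-1}$, it performs
$$
\begin{aligned}
h_{t+1}&=(1-\tau_t)h_t+\tau_tg_t,\\
w_{t+1}&=(1-\tau_t)w_t+\tau_tx_t,\\
x_{t+1}&=(1-\tau_t)x_t+\tau_tw_t-\beta g_t-\frac{\alpha}{\tau_{t+1}}h_{t+1}.
\end{aligned}\tag{2}
$$
The step sizes $\alpha,\beta>0$ are constant, and the output is the target $w_T$. Neither $\mu$ nor $T$ has to be known.

## 3 Convergence of the Target Iterates

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\beta\le\frac1{4R^2}$ and $\alpha\le\frac\beta{16\tilde\kappa}$. With the sampled oracle, for every $T\ge1$,*
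$$\mathbb E\|w_T-\theta_*\|_\Sigma^2\le\min\Big\{\frac{768H^2}{\alpha T^2},\frac{16H}{\beta T}\Big\}\Big(4\|\theta_0-\theta_*\|^2+\frac{\beta\sigma^2T}2\Big).$$
*The same holds for the exact oracle with $(R^2,\tilde\kappa,\sigma)$ replaced by $(L,1,0)$.*

The proof is in App. B.1. When $\mu$ is known, set $T_0=\lceil900H\sqrt{\kappa\tilde\kappa}\rceil$. *Restarted AcTD* with budget $T$ performs $\lfloor T/(2T_0)\rfloor$ runs of length $T_0$, then one run on the remaining samples. Each run starts from the previous output.

**Corollary 2.** *Take $\beta=\frac1{4R^2}$ and $\alpha=\frac1{64\tilde\kappa R^2}$ in Theorem 1. Then*
$$\mathbb E\|w_T-\theta_*\|_\Sigma^2\le3\cdot2^{16}\,\frac{\tilde\kappa R^2H^2\|\theta_0-\theta_*\|^2}{T^2}+6144\,\frac{\tilde\kappa\sigma^2H^2}T.\tag{3}$$
*For $T\ge T_0$, the output $\hat\theta$ of restarted AcTD satisfies*
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\le2^{-T/T_0}\|\theta_0-\theta_*\|_\Sigma^2+2^{14}\,\frac{\tilde\kappa\sigma^2H^2}T.\tag{4}$$

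We have not optimized the constants.

**The bias term.** Up to $T\approx\tilde\kappa H$, the second entry of the minimum is active and the bias is $O(HR^2/T)$. Afterwards it decays as $1/T^2$. In (4), the time scale is $H\sqrt{\kappa\tilde\kappa}$, against $H\kappa$ for TD with a step size of order $1/R^2$. The gain $\sqrt{\kappa/\tilde\kappa}$ is the one that Jain et al. (2018) obtain for regression, and it costs no additional power of the horizon.

**The variance term.** Its order cannot be improved. Take two absorbing states. The first has probability $1/\tilde\kappa$, feature $1$ and Gaussian rewards of variance $\tilde\kappa\sigma^2$. The second has feature and reward $0$. The Cramér–Rao bound for our error is then $\tilde\kappa\sigma^2/((1-\gamma)^2T)$.

**Comparison with nested schemes.** One could instead freeze the target and call an accelerated regression solver in an inner loop. The inner problems must then be regularized and solved to a prescribed accuracy, which introduces tuning and logarithmic factors. Bound (3) holds at all times and has no such factors.

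## 4 Statistical Efficiency

On a given instance, the asymptotic variance of LSTD in our norm is
$$\mathcal V=\mathbb E\|A^{-1}\phi\,\varepsilon\|_\Sigma^2\le4\tilde\kappa\sigma^2H^2.$$
It can be much smaller than this upper bound. We attain it with one recentering step, a standard variance-reduction device also used by T. Li et al. (2023):

1. Run restarted AcTD on $n$ samples to obtain $\theta_1$.
2. Average $g(\theta_1,\theta_1)$ over $N$ new samples to obtain $\hat g$.
3. Run restarted AcTD from $\theta_1$ on $n$ new samples, with the oracle $\phi\big(\langle\phi,x-\theta_1\rangle-\gamma\langle\phi',w-\theta_1\rangle\big)+\hat g$. Call the output $\hat\theta$.

**Theorem 3.** *Consider the label (1) under Assumption 1, with the step sizes of Corollary 2. If $N\ge n\ge\max\{T_0,\tilde\kappa H^2\}$, then for a universal constant $C_0$,*
$$\big(\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\big)^{1/2}\le\sqrt{\frac{\mathcal V}N}+C_0\Big(2^{-n/T_0}+\frac{\tilde\kappa H^2}n\Big)\big(\sigma+\|\theta_0-\theta_*\|_\Sigma\big).$$

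The proof is in App. B.2. With $n=\lceil T^{3/4}\rceil$ and $N=T-2n$, the squared error is at most $(\mathcal V+o(1))/T$. The procedure makes one pass in $O(d)$ memory, and the condition number appears only in the exponentially small term.

## 5 Lower bounds and open questions

In this section $\theta_0=0$.

**Definition 4.** *After $T$ steps, a **first-order method** outputs a point of*
$$\mathcal K_T=\operatorname{span}\{Wb:\ W\text{ is a product of fewer than }T\text{ matrices from }\{\Sigma,C,C^\top\}\}.$$
*A **target-free method** outputs a point of $\operatorname{span}\{b,Ab,\dots,A^{T-1}b\}$.*

With exact updates, the first class contains AcTD and gradient-TD methods. The second contains every method that forms linear combinations of TD directions $A\theta-b$, even with adaptive coefficients. Examples are TD with averaging, heavy-ball or Nesterov momentum, extrapolation, and Anderson mixing.

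**Theorem 5.** *For every $\gamma$ and $T\ge H$, there is an instance with $L\le1$, $\|\theta_*\|=1$ and $\sigma=0$ on which every $\theta\in\mathcal K_T$ satisfies*
$$\|\theta-\theta_*\|_\Sigma^2\ge\frac{H^2}{588\,T^2}.$$

Thus AcTD is optimal up to a universal constant for the exact oracle. The next result shows what is lost without a target.

**Theorem 6.** *Let $\nu=2-\frac2\pi\arcsin\gamma$.*

*(a) For every $T\ge1$, there is an instance with $L\le1$, $\|\theta_*\|=1$ and $\sigma=0$ on which every target-free method has error at least $T^{-\nu}/221$.*

*(b) Consider a sampled method $\theta_t=-\sum_{j<t}c_{t,j}\,g_j(\theta_j,\theta_j)$, where $g_j$ uses the $j$-th transition and the real coefficients depend only on $\gamma$ and $T$. There is an instance with $d=R^2=\tilde\kappa=2$, $\|\theta_*\|=1$ and $\sigma=0$ on which its expected error is at least $T^{-\nu}/221$.*

*(c) Some target-free method has error $O_\gamma\big((\log T/T)^\nu\big)$ on all instances with $L\le1$ and $\|\theta_*\|\le1$.*

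The proofs are in App. B.3 and B.4. The exponent is $2$ at $\gamma=0$, about $1.29$ at $\gamma=0.9$, and about $1.09$ at $\gamma=0.99$. On the instances of part (b), sampled AcTD has error $O(H^2/T^2)$ with parameters that depend only on $\gamma$. The separation therefore holds for single-sample algorithms in dimension two, for every $\gamma>0$.

Theorem 5 concerns exact updates. It does not show that the product $\tilde\kappa H^2$ in (3) is optimal among all sampled algorithms with linear memory. We also leave open high-probability bounds, eligibility traces, and the use of all transitions of a single trajectory.

## 6 Proof technique

**A virtual preconditioned iterate.** Define
$$q_t=\Sigma^{-1}h_t,\qquad v_t=w_t-\theta_*-q_t,\qquad z_t=x_t+w_t-2\theta_*+\frac\alpha{\tau_t}h_t.$$
The target and the momentum are averaged with the same weights, so (2) gives
$$v_{t+1}=(1-\tau_t)v_t+\tau_t\big(x_t-\theta_*-\Sigma^{-1}g_t\big),\qquad z_{t+1}=x_t+w_t-2\theta_*-\beta g_t.\tag{5}$$
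The conditional mean of $x_t-\Sigma^{-1}g_t$ is $\Sigma^{-1}\mathbb E[\phi Y(w_t)]$, one exact step of projected value iteration from $w_t$. The oscillating vector $x_t$ has cancelled. Hence $v_t$ resembles the preconditioned iteration of Choi and Van Roy (2006), although the algorithm never inverts $\Sigma$.

**The potential.** Let $a_t=4+\frac t{16H}$ for $t\ge-1$, so that $a_t=1/\tau_t$, and set
$$\Phi_t=a_{t-1}^2\Big(\|v_t\|_\Sigma^2+\frac12\|q_t\|_\Sigma^2\Big)+a_{t-1}\frac\beta\alpha\|w_t-\theta_*\|_\Sigma^2+\frac{\|z_t\|^2}{2\alpha}.$$

**Lemma 7 (Potential).** *Under the conditions of Theorem 1, $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\beta\sigma^2/(2\alpha)$.*

Sampling adds to $\Phi_t$ about $\tilde\kappa$ times the mean squared TD error. The gradient step removes about $\beta/\alpha$ times the part of that error caused by the iterates. The condition on $\alpha/\beta$ makes the second effect dominate.

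**Lower bounds.** The spectrum of $A$ lies in a sector of half-angle $\arcsin\gamma$, and rotating features place it on the boundary. A target-free method is a polynomial in $A$, and the corner of the sector limits how fast such a polynomial can decay near $0$. For Theorem 5, we use a reward that must be propagated through about $H$ transitions. This forces the relevant polynomials to vanish to order about $H$ at $0$.

## 7 Conclusion

Linear TD learning can be accelerated at linear cost per transition without losing statistical efficiency. Momentum alone yields a partial acceleration, whose gain in the exponent vanishes as $\gamma\to1$. An averaged target restores the full $1/T^2$ rate, with the optimal dependence on the horizon.

## References

- K. Asadi, R. Fakoor, O. Gottesman, T. Kim, M. Littman, A. Smola. Faster deep reinforcement learning with slower online network. *NeurIPS*, 2022.
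- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math.*, 2005.
- J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- D. Choi, B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. *Discrete Event Dyn. Syst.*, 2006.
- R. Deb, S. Bhatnagar. Gradient temporal difference with momentum: stability and convergence. *AAAI*, 2022.
- A. Devraj, A. Bušić, S. Meyn. On matrix momentum stochastic approximation and applications to Q-learning. *Allerton*, 2019.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
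- G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, II. *SIAM J. Optim.*, 2022.
- D. Lee, N. He. Target-based temporal-difference learning. *ICML*, 2019.
- W.-C. Lee, F. Orabona. A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981, 2026.
- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Trans. Inf. Theory*, 2024.
- T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM J. Math. Data Sci.*, 2023.
- T. Lillicrap et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.
- G. G. Lorentz. Approximation by incomplete polynomials. In *Padé and Rational Approximation*, 1977.
- W. Mou, A. Pananjady, M. Wainwright, P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *Math. Stat. Learn.*, 2024.
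- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Y. Pan, A. White, M. White. Accelerated gradient temporal difference learning. *AAAI*, 2017.
- S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*, 2024.
- R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- G. Szegő. Über einen Satz von A. Markoff. *Math. Z.*, 1925.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.
- J. Tsitsiklis, B. Van Roy. Optimal stopping of Markov processes. *IEEE Trans. Autom. Control*, 1999.
- A. Varre, N. Flammarion. Accelerated SGD for non-strongly-convex least squares. *COLT*, 2022.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
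- S. Zhang, H. Yao, S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021.

## Appendix A Further Setup and Preliminaries

**Organization.** This section isolates the properties of the oracle that we use and constructs the hard instances. App. B proves the theorems. App. C contains the polynomial estimates.

### A.1 Admissible oracles

Call an oracle *admissible* with root $\theta_*$ and constants $(R^2,\tilde\kappa,\sigma)$ if $R^2\ge L$, $\tilde\kappa\ge1$, and the following holds. For every $w$ there is a vector $u$ with $\rho:=\gamma^2\|w-\theta_*\|_\Sigma^2-\|u\|_\Sigma^2\ge0$ such that, for every $x$,
$$\mathbb Eg(x,w)=\Sigma e,\qquad\mathbb E\|g(x,w)\|^2\le2R^2M,\qquad\mathbb E\|g(x,w)\|^2_{\Sigma^{-1}}\le2\tilde\kappa M,\tag{6}$$
where $e=x-\theta_*-u$ and $M=\|e\|_\Sigma^2+\rho+\sigma^2$.

**Lemma 8.** *Let Assumptions 1 and 2 hold, and fix any $\theta\in\mathbb R^d$. Suppose that $g(x,w)=\phi\,\delta+\zeta$, where*
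$$\delta=\langle\phi,x-\theta\rangle-\big(Y(w)-Y(\theta)\big),\quad\mathbb E\zeta=0,\quad\mathbb E\|\zeta\|^2\le R^2\varsigma^2,\quad\mathbb E\|\zeta\|_{\Sigma^{-1}}^2\le\tilde\kappa\varsigma^2.$$
*Then $g$ is admissible with root $\theta$ and constants $(R^2,\tilde\kappa,\varsigma)$.*

*Proof.* Let $u=\Sigma^{-1}\mathbb E[\phi(Y(w)-Y(\theta))]$. Then $\langle\phi,u\rangle$ is the orthogonal projection in $L^2$ of $Y(w)-Y(\theta)$ onto linear functions of $\phi$. By Assumption 2, $\rho\ge0$ and the residual has second moment at most $\rho$. Hence $\mathbb E[\phi\delta]=\Sigma e$ and $\mathbb E\delta^2\le\|e\|_\Sigma^2+\rho$. Conclude using Assumption 1 and $\|\phi\delta+\zeta\|^2\le2\|\phi\|^2\delta^2+2\|\zeta\|^2$ in both norms. ∎

The sampled oracle is the case $\theta=\theta_*$, $\zeta=-\phi\varepsilon$, $\varsigma=\sigma$. The exact oracle equals $\Sigma e$, so it is admissible with constants $(L,1,0)$. We prove Theorem 1 and Corollary 2 for all admissible oracles.

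For the label (1), stationarity and Cauchy–Schwarz give $|y^*Cy|\le y^*\Sigma y$ for all $y\in\mathbb C^d$. Therefore, for real $y$,
$$\langle y,Ay\rangle\ge(1-\gamma)\|y\|_\Sigma^2,\qquad\|A^{-1}y\|_\Sigma\le2H\|y\|_{\Sigma^{-1}}.\tag{7}$$
The second inequality follows by applying the first to $A^{-1}y$.

### A.2 Product instances

Take a stationary *base chain* with features $f$ such that $\mathbb Ef=0$ and $\mathbb Eff^\top=I$, and let $B=\mathbb Ef(s)f(s')^\top$. Fix a unit vector $\xi$, scales $\lambda_1,\dots,\lambda_J\in(0,1]$ and probability weights $m_1,\dots,m_J$. Run $J$ independent copies of the chain and set
$$\phi=\big(\sqrt{\lambda_j}f(s_j)\big)_{j\le J},\qquad\theta_*=\big(\sqrt{m_j}\,\xi\big)_{j\le J},\qquad r=\langle\phi-\gamma\phi',\theta_*\rangle.$$
Then $L\le1$, $\|\theta_*\|=1$ and $\sigma=0$. The matrices $\Sigma$ and $C$ are block diagonal, with blocks $\lambda_jI$ and $\lambda_jB$. The $j$-th block of $b$ is $\sqrt{m_j}\,\lambda_j(I-\gamma B)\xi$.

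## Appendix B Proof of the main results

### B.1 Proofs of Lemma 7, Theorem 1 and Corollary 2

Translate coordinates so that $\theta_*=0$. In this subsection, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the inner product and norm of $\Sigma$, while $\|\cdot\|$ remains Euclidean. By (6) and induction, all iterates have finite second moments.

**One step.** Condition on the past at time $t$, drop the index $t$, and mark time $t+1$ by $+$. With $u,e,\rho,M$ as in (6), put
$$c=\frac{\beta\tau}\alpha,\qquad p=u-v,\qquad D=x-w.$$
The vector $\Sigma^{-1}g$ has mean $e=x-u$ and satisfies $\mathbb E|\Sigma^{-1}g|^2\le2\tilde\kappa M$. From (5), $q^+=q+\tau(\Sigma^{-1}g-q)$ and $w^+=w+\tau D$, we obtain
$$
\begin{aligned}
\mathbb E|v^+|^2&\le|v|^2+2\tau\langle v,p\rangle+\tau^2\big(|p|^2+2\tilde\kappa M\big),\\
\tfrac12\mathbb E|q^+|^2&\le\tfrac12|q|^2+\tau\langle q,e-q\rangle+\tau^2\big(|q|^2+2\tilde\kappa M\big),\\
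c|w^+|^2&=c|w|^2+2\tau c\langle w,D\rangle+\tau^2c|D|^2.
\end{aligned}
$$
The definition of $z$ gives $\|x+w\|^2\le\|z\|^2-\frac{2\alpha}\tau\langle x+w,q\rangle$. Since $z^+=x+w-\beta g$,
$$\frac{\tau^2}{2\alpha}\mathbb E\|z^+\|^2\le\frac{\tau^2}{2\alpha}\|z\|^2-\tau\langle x+w,q\rangle-\tau c\langle x+w,e\rangle+\tau c\beta R^2M.$$

We add these four relations. Their inner products sum to $\tau S_1+\tau cS_2$, where
$$S_1=2\langle v,p\rangle+\langle q,e-q-x-w\rangle,\qquad S_2=2\langle w,D\rangle-\langle x+w,e\rangle.$$
Since $w=v+q$ and $u=v+p$, we have $e-q-x-w=-p-2w$. Also $2\langle v,p\rangle=|u|^2-|v|^2-|p|^2$ and $-2\langle w,q\rangle=|v|^2-|w|^2-|q|^2$. Thus
$$S_1=|u|^2-|w|^2-|p|^2-|q|^2-\langle p,q\rangle\le|u|^2-|w|^2-\tfrac12\big(|p|^2+|q|^2\big).$$
Similarly, $x+w=2w+D$ and $D-e=u-w$ give
$$S_2=2\langle w,u-w\rangle-\langle D,e\rangle=|u|^2-|w|^2-|D-e|^2-\langle D,e\rangle\le|u|^2-|w|^2-\tfrac12\big(|D|^2+|e|^2\big).$$
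By definition of $\rho$, we have $|u|^2-|w|^2=-|w|^2/H-\rho$. By the step-size conditions, the terms containing $M$ add up to
$$\tau c\Big(\frac{4\tilde\kappa\alpha}\beta+\beta R^2\Big)M\le\frac{\tau c}2\big(|e|^2+\rho+\sigma^2\big).$$
The contributions of $|e|^2$ and $\rho$ are absorbed by $\tau cS_2$. Because $\tau\le1/4$, the term $\tau^2(|p|^2+|q|^2+c|D|^2)$ uses at most half of the corresponding negative terms. Writing $U=|v|^2+\frac12|q|^2+c|w|^2$, and defining $U^+$ with the same $c$, we get
$$\mathbb E\Big[U^++\frac{\tau^2}{2\alpha}\|z^+\|^2\Big]\le U+\frac{\tau^2}{2\alpha}\|z\|^2-\frac{\tau(1+c)}H|w|^2-\frac\tau4|q|^2+\frac{\tau c}2\sigma^2.\tag{8}$$

**Proof of Lemma 7.** Young's inequality gives $|v|^2=|w-q|^2\le8|w|^2+\frac87|q|^2$. Hence $U\le8\big((1+c)|w|^2+\frac14|q|^2\big)$, and the two negative terms in (8) sum to at most $-\tau U/(8H)$. Multiply (8) by $a_t^2=\tau^{-2}$. The left side becomes the conditional expectation of $\Phi_{t+1}$. On the right side, use
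$$a_t^2\Big(1-\frac1{8Ha_t}\Big)\le\Big(a_t-\frac1{16H}\Big)^2=a_{t-1}^2,\qquad c\le\frac\beta{\alpha a_{t-1}}.$$
It is then at most $\Phi_t+\beta\sigma^2/(2\alpha)$. ∎

**Proof of Theorem 1.** Initially $q_0=0$, $v_0=\theta_0$ and $z_0=2\theta_0$. Since $a_{-1}\le4$ and $L\le R^2$,
$$\alpha\Phi_0\le\big(16\alpha R^2+4\beta R^2+2\big)\|\theta_0\|^2\le4\|\theta_0\|^2.$$
Moreover $|w|^2\le3\big(|v|^2+\frac12|q|^2\big)$. Lemma 7 therefore yields
$$\Big(\frac{\alpha a_{T-1}^2}3+\beta a_{T-1}\Big)\mathbb E|w_T|^2\le\alpha\,\mathbb E\Phi_T\le4\|\theta_0\|^2+\frac{\beta\sigma^2T}2.$$
The claim follows from $a_{T-1}\ge T/(16H)$. ∎

**Proof of Corollary 2.** Substitution gives (3). Let $V=6144\,\tilde\kappa\sigma^2H^2$. By (3) and $\|\cdot\|^2\le|\cdot|^2/\mu$, a run of length $T'\ge T_0$ turns an expected error $E$ into at most
$$\tfrac14(T_0/T')^2E+V/T'.$$
After the $j=\lfloor T/(2T_0)\rfloor$ short runs, the error is at most $4^{-j}|\theta_0|^2+4V/(3T_0)$. The last run has length $T'\ge\max\{T_0,T/2\}$. It leaves an error of at most $4^{-j-1}|\theta_0|^2+4V/(3T')$, which implies (4). ∎

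### B.2 Proof of Theorem 3

Write $[X]=(\mathbb E\|X\|_\Sigma^2)^{1/2}$, and let $\lesssim$ hide universal constants. Set
$$\omega=2^{-n/T_0}+\tilde\kappa H^2/n\le2,\qquad S=\sigma+\|\theta_0-\theta_*\|_\Sigma.$$
By (4), $e_1=\theta_1-\theta_*$ satisfies $[e_1]\lesssim\sqrt\omega\,S$.

For a fixed vector $y$, let $\zeta(y)=\phi\langle\phi-\gamma\phi',y\rangle-Ay$. It is centered, and $\mathbb E\langle\phi-\gamma\phi',y\rangle^2\le4\|y\|_\Sigma^2$. Hence
$$\mathbb E\|\zeta(y)\|^2\le4R^2\|y\|_\Sigma^2,\qquad\mathbb E\|\zeta(y)\|_{\Sigma^{-1}}^2\le4\tilde\kappa\|y\|_\Sigma^2.\tag{9}$$

Let $\theta^\circ=\theta_1-A^{-1}\hat g$. Given $\theta_1$, the vector $\theta^\circ-\theta_*$ is an average of $N$ independent copies of the centered vector $A^{-1}(\phi\varepsilon-\zeta(e_1))$. By (7), (9) and $N\ge n$,
$$[\theta^\circ-\theta_*]\le\sqrt{\mathcal V/N}+4\sqrt\omega\,[e_1].\tag{10}$$
Inequality (7) also gives $\mathcal V/N\le4\omega\sigma^2$. Thus $\Delta=\theta^\circ-\theta_1$ satisfies $[\Delta]\lesssim\sqrt\omega\,S$.

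Now condition on the first two phases. The third oracle has the form of Lemma 8 with $\theta=\theta^\circ$ and $\zeta=\zeta(\Delta)$. By (9), it is admissible with noise level $2\|\Delta\|_\Sigma$. Applying (4) and taking expectations gives
$$[\hat\theta-\theta^\circ]\lesssim\sqrt\omega\,[\Delta]\lesssim\omega S.$$
Adding (10) completes the proof. ∎

### B.3 Proof of Theorem 5

Let $k=\lfloor H\rfloor$, so that $H/2\le k\le T$. By Lemmas 9 and 11, there are scales and weights such that
$$\sum_jm_j\lambda_j\big(1-Q(\lambda_j)\big)^2\ge\frac{k^2}{49T^2}\tag{11}$$
for every real polynomial $Q$ of degree at most $T$ that is divisible by $\lambda^k$.

The base chain is a shift register. Its state consists of $N$ uniform signs $(s^0,\dots,s^{N-1})$, and $f(s)=s$. A transition replaces $s^i$ by $s^{i+1}$ and draws a fresh last sign. In the standard basis $(\mathbf e_i)$, we have $B\mathbf e_i=\mathbf e_{i+1}$ for $i<N-1$, and $B\mathbf e_{N-1}=0$.

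Take $\xi$ proportional to $(1,\gamma,\dots,\gamma^{N-1})$. Then $(I-\gamma B)\xi$ is a multiple of $\mathbf e_0$. Since $\gamma^2\ge1-1/k$,
$$\lim_{N\to\infty}\sum_{i\ge k-1}\xi_i^2=\gamma^{2(k-1)}\ge(1-1/k)^{k-1}\ge1/\mathrm e,$$
with the convention $0^0=1$. Fix $N$ so that the sum is at least $1/3$.

Let $W$ be a product of $\ell$ matrices from $\{\Sigma,C,C^\top\}$. The $j$-th block of $Wb$ is $\sqrt{m_j}\lambda_j^{\ell+1}$ times a vector that does not depend on $j$ and is supported on coordinates $i\le\ell$. So for $\theta\in\mathcal K_T$ and $\xi_i\ne0$, the coordinate $(j,i)$ of $\theta$ equals $\sqrt{m_j}\,\xi_iQ_i(\lambda_j)$, where $Q_i$ has degree at most $T$ and is divisible by $\lambda^{i+1}$. Applying (11) to each such $i\ge k-1$ gives
$$\|\theta-\theta_*\|_\Sigma^2\ge\frac13\cdot\frac{k^2}{49T^2}\ge\frac{H^2}{588\,T^2}.\qquad∎$$

### B.4 Proof of Theorem 6

Let $\psi=\arcsin\gamma$.

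**Part (a).** The base chain is the rotation $s'=s+\arccos\gamma$ of a uniform angle, with $f(s)=\sqrt2(\cos s,\sin s)$ and any unit vector $\xi$. Identify $\mathbb R^2$ with $\mathbb C$. Then $I-\gamma B$ is multiplication by
$$1-\gamma\mathrm e^{-\mathrm i\arccos\gamma}=\sqrt{1-\gamma^2}\,\mathrm e^{\mathrm i\psi}.$$
A target-free output satisfies $\theta-\theta_*=-P(A)\theta_*$ for a real polynomial $P$ of degree at most $T$ with $P(0)=1$. With $\tilde P(z)=P(\sqrt{1-\gamma^2}\,z)$,
$$\|\theta-\theta_*\|_\Sigma^2=\sum_jm_j\lambda_j\big|\tilde P(\lambda_j\mathrm e^{\mathrm i\psi})\big|^2.$$
Lemmas 10 and 11 provide scales and weights for which this is at least $T^{-\nu}/221$ for every such $P$.

**Part (b).** Each transition is independent of the current iterate. By induction, $\mathbb E\theta_T-\theta_*=-P(A)\theta_*$, where $P$ is as above and does not depend on the instance. Take $J=1$, and let $\lambda_1$ maximize $\lambda|\tilde P(\lambda\mathrm e^{\mathrm i\psi})|^2$ on $[0,1]$. Then $\|\phi\|^2\le2$ and $\|\phi\|^2_{\Sigma^{-1}}=2$. Jensen's inequality and Lemma 10 give the claim.

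**Part (c).** We use the following result of Beckermann (2005). Suppose the numerical range of a matrix $Z$ lies in a compact convex set $E$ with more than one point and $0\notin E$. Let $G_E$ be the Green function of the complement of $E$ with pole at infinity. Then some polynomial $P$ of degree at most $T$ with $P(0)=1$ satisfies $\|P(Z)\|\le3\exp(-TG_E(0))$. For real $Z$, taking real parts of the coefficients preserves this bound.

Since $|y^*Cy|\le y^*\Sigma y$, the numerical range of $A$ lies in the convex sector
$$E=\{r\mathrm e^{\mathrm i\vartheta}:0\le r\le2,\ |\vartheta|\le\psi\}.$$
The map $z\mapsto(-z)^{1/\nu}$ sends the part of the unit disc outside $E$ onto a half disc. In that coordinate, $G_E$ is positive and harmonic and vanishes on the diameter. Hopf's lemma gives $c_\gamma>0$ such that $G_E(-\lambda)\ge c_\gamma\lambda^{1/\nu}$ for $0<\lambda\le1/2$.

Let $\theta_\lambda=(A+\lambda I)^{-1}b$ and $y=\theta_\lambda-\theta_*$. Then $Ay=-\lambda\theta_\lambda$, so (7) gives
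$$0\le(1-\gamma)\|y\|_\Sigma^2\le-\lambda\langle y,y+\theta_*\rangle\le\lambda/4.$$
In particular $\langle y,\theta_\lambda\rangle\le0$, and hence $\|\theta_\lambda\|\le1$.

Apply the cited result to $Z=A+\lambda I$ and the set $E+\lambda$. The point $\theta=(I-P(Z))\theta_\lambda$ lies in $\operatorname{span}\{b,\dots,A^{T-1}b\}$, and
$$\|\theta-\theta_*\|_\Sigma^2\le\frac\lambda{2(1-\gamma)}+18\exp\big(-2c_\gamma T\lambda^{1/\nu}\big).$$
For large $T$, choose $\lambda=(\log T/(c_\gamma T))^\nu$. The last term becomes $18/T^2$. ∎

## Appendix C Technical Lemmas

We use Bernstein's classical growth inequality. If a complex polynomial $F$ of degree at most $n$ satisfies $|F|\le M$ on $[-1,1]$, then
$$|F(z)|\le M\big(r+\sqrt{1+r^2}\big)^n\le M\mathrm e^{nr}\qquad\text{for }|z|\le r.\tag{12}$$

**Lemma 9.** *Let $1\le k\le T$. If the real polynomial $Q$ has degree at most $T$ and is divisible by $\lambda^k$, then $\max_{\lambda\in[0,1]}\lambda(1-Q(\lambda))^2\ge k^2/(49T^2)$.*

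*Proof.* Let $n=2T+1$ and
$$F(z)=z\big(1-Q(z^2)\big)=z+\sum_{j=2k+1}^nF_jz^j.$$
The maximum in the statement is $M^2$, where $M=\max_{[-1,1]}|F|$. Cauchy's estimate and (12) with $r=j/n$ give $|F_j|\le M(\mathrm en/j)^j$. At $z_0=(2k+1)/(2\mathrm en)\le1$, we obtain
$$z_0\le|F(z_0)|+M\sum_{j\ge3}2^{-j}\le\tfrac54M.$$
Hence $M\ge\frac2{5\mathrm e}\cdot\frac{2k+1}{2T+1}\ge\frac k{7T}$. ∎

**Lemma 10.** *Let $0\le\psi<\pi/2$ and $\nu=2-2\psi/\pi$. If the real polynomial $P$ has degree at most $T$ and $P(0)=1$, then $\max_{\lambda\in[0,1]}\lambda|P(\lambda\mathrm e^{\mathrm i\psi})|^2\ge T^{-\nu}/221$.*

*Proof.* Call the maximum $M$, and let $F(z)=zP(z)^2$ and $n=2T+1$. Since $P$ is real, $|F|\le M$ on both segments $[0,\mathrm e^{\pm\mathrm i\psi}]$. Applying (12) in the variable $2z\mathrm e^{-\mathrm i\psi}-1$ with $r=3$ gives
$$|F(z)|\le M(3+\sqrt{10})^n\le M\mathrm e^{2n}\qquad\text{for }|z|\le1.$$

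The segments cut the unit disc into at most two sectors, each of opening at most $\pi\nu$. A rotation followed by a power maps each sector onto the upper half disc, sending $z$ to a point $\zeta$ with $|\zeta|\le|z|^{1/\nu}$. The harmonic measure of the semicircle at $\zeta$ is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|\le\frac4\pi|\zeta|.$$
The subharmonic function $\log(|F|/M)$ is at most $0$ on the segments and at most $2n$ on the circle. By the maximum principle, it is at most $3n|z|^{1/\nu}$ throughout the disc.

On the circle of radius $r=(3n)^{-\nu}$ we thus have $|F|\le\mathrm eM$. Cauchy's estimate gives $1=|F'(0)|\le\mathrm eM/r$. Since $n\le3T$ and $\nu\le2$, we conclude that $M\ge T^{-\nu}/(81\mathrm e)\ge T^{-\nu}/221$. ∎

**Lemma 11.** *Let $\mathcal P$ be a finite-dimensional affine space. Let $\Psi(P,\lambda)\ge0$ be convex in $P\in\mathcal P$, and a polynomial in $\lambda$ of degree at most $n$ that vanishes at $0$. Suppose that $\max_{\lambda\in[0,1]}\Psi(P,\lambda)\ge M>0$ for every $P$. Then there are finitely many $\lambda_j\in(0,1]$ and probability weights $m_j$ such that $\sum_jm_j\Psi(P,\lambda_j)\ge M$ for every $P$.*

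*Proof.* The probability measures on $[0,1]$ form a weakly compact convex set. Sion's minimax theorem gives such a measure $m$ with $\int\Psi(P,\lambda)\,dm(\lambda)\ge M$ for all $P$. By Carathéodory's theorem, some finitely supported probability measure has the same first $n$ moments, and hence the same integrals. Removing a possible atom at $0$ and renormalizing can only increase them. ∎
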